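# The Price of a Hidden Preference: Tight Gap-Dependent Regret for Preference-Aware Multi-Objective Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a preference-aware multi-objective bandit, $N$ users share $K$ arms, and each user rates a $D$-dimensional reward vector through a hidden random preference. Cao, Shi, and Shroff (2025) assume that every reward coordinate has variance at least $\sigma^2$. They bound each user's regret by a $\sqrt T$ term plus a burn-in of order $\sigma^{-4}$. We determine how far this can be improved when suboptimal arms have gaps of at least $\Delta$. Our lower and upper bounds match up to an absolute constant in all six parameters, provided $1/\sigma$ and $1/\Delta$ exceed a fixed power of $D$ and the horizon is long enough. The population pays $\Theta(K\log(NT)/\Delta)$ once to learn the arms. Each user then pays a price that stays bounded as $T$ grows. For small gaps and moderately many arms, this price is $\Theta(D\log^2(1/\sigma)/\Delta)$. It loses one logarithm when the available arms do not change, and it is $\Theta(1/\Delta)$ when preferences are revealed. The construction also shows that a squared logarithm is unavoidable in gap-dependent bounds for linear contextual bandits.

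## 1 Introduction

A hotel guest scores a stay on price, location and service, and also leaves an overall rating. The separate scores describe the hotel and are useful for every guest. The overall rating tells the platform how this guest weighs them. Cao, Shi, and Shroff (2025) model this as the *preference-aware multi-objective multi-armed bandit* (PAMO-MAB). Their algorithm PRUCB-HP explores both arms and preferences. Its regret bound is $\tilde O(\mathrm{poly}(D)N\sqrt{KT})+NM$. For constant regularization, the burn-in $M$ is of order at least $KD^4\sigma^{-4}$. Their lower bound concerns only algorithms that ignore preferences.

The variance floor $\sigma^2$ is a technical condition in their analysis, but it has a statistical meaning. The overall rating is computed from the *realized* reward vector, so each fluctuation of that vector is a small free experiment on the user. Two questions follow: *(1) once these experiments are used fully, what does a hidden preference cost? (2) how much deliberate preference exploration remains necessary?*

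We answer both in terms of

$$H=\log\min\{1/\sigma,T\},\qquad L=\min\{H,\log(1/\Delta)\},\qquad \Lambda=\min\{D,\log K\}.$$

- **A tight rate.** In the regime (1) below, the minimax regret is
$$\Theta\Big(\frac{K\log(NT)}{\Delta}+\frac N\Delta\min\{K,DL\}\,(H+\Lambda)\Big),$$
with absolute constants (Theorems 1 and 2). The per-user term stops growing with $T$, and its dependence on $1/\sigma$ is polylogarithmic.

- **Changing menus cost a logarithm.** Suppose $\Delta\le\sigma$ and $D\log(1/\sigma)\le K\le\sigma^{-O(1)}$. The price per user is then $\Theta(D\log^2(1/\sigma)/\Delta)$, even if only two arms are available at a time. If each user's available set is fixed, the price is $\Theta(D\log(1/\sigma)/\Delta)$ (Proposition 1).

- **Revealed preferences are dimension-free.** If the preference is shown after each pull, the price per user is $\Theta(1/\Delta)$ (Theorem 3).

Appendix A discusses earlier work and the ideas we borrow from it.

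## 2 Problem Formulation

Let $N\ge1$ and $K,D,T\ge2$. In each round $t\in[T]$ the users are served one after another, and we call each pair $(t,n)$ a *visit*. The learner sees a nonempty *menu* $\mathcal A_t^n\subseteq[K]$ and pulls an arm from it. Menus are arbitrary, fixed before the interaction, and disclosed one visit at a time.

**Assumption 1 (Rewards).** Each pull of arm $i$ returns a fresh draw $r\in[0,1]^D$ from a fixed distribution with mean $\mu_i$. Its coordinates are independent and have variance at least $\sigma^2$. We allow $\sigma=0$.

**Assumption 2 (Preferences).** At each visit, user $n$ makes a fresh draw $c$ from a fixed distribution on $\mathcal C=\{c\ge0:\|c\|_1\le1\}$ with mean $\bar c^n$. Its coordinates are independent of each other and of the rewards.

**Feedback.** With *hidden* preferences, the learner observes $r$ and the overall rating $g=c^\top r$. With *provided* preferences, it also observes $c$ after the pull. This is the model of Cao, Shi, and Shroff (2025), with no further restriction on the preference noise.

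**Regret.** The *gap* of arm $i$ at a visit is $\max_{j\in\mathcal A_t^n}(\bar c^n)^\top(\mu_j-\mu_i)$. The regret $R(T)$ is the expected sum of the gaps of all $NT$ pulled arms.

**Assumption 3 (Gap).** The gap of each available arm is either $0$ or at least $\Delta$, where $\Delta\in(0,1]$.

The minimax regret is the infimum over algorithms of the largest $R(T)$ under Assumptions 1–3. Our upper bounds hold for all parameter values. Our lower bounds assume

$$\min\{1/\sigma,1/\Delta\}\ge D^{C_0},\qquad T\ge\Delta^{-3},\qquad NT\ge K^2\Delta^{-3},\tag{1}$$

where $C_0$ is a large absolute constant. The symbols $O,\Omega,\Theta$ hide absolute constants only.

## 3 A Lower Bound

**Theorem 1.** *Under (1), every algorithm for hidden preferences has an instance with*

$$R(T)=\Omega\Big(\frac{K\log(NT)}{\Delta}+\frac N\Delta\min\{K,DL\}\,(H+\Lambda)\Big).$$

*The second term holds even if all reward distributions are known. Its part proportional to $H$ holds with menus of at most two arms. If menus must be constant in time, the bound $\Omega(N\min\{K,D\}H/\Delta)$ holds.*

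The proof is in Appendix B. The main example offers a safe arm together with an *upgrade*, which improves one objective by an amount $z$ at the expense of another. For the reference user, the upgrade is worse by $2\Delta$. For a user whose weight on that objective is larger by $3\Delta/z$, it is better.

Reward noise needs about $z^2/(\sigma\Delta)^2$ rounds to distinguish these users. If $z\gg\sigma$, waiting that long is too expensive, so the learner must try the upgrade about $H/\Delta^2$ times. The menu then replaces it with an upgrade four times as large. This poses a question four times as fine, about which the earlier trials say little. The argument repeats over $\Omega(L)$ scales and $D-1$ objectives.

**Remark 1.** With $\sigma=0$, $N=1$ and known arms, these instances are linear contextual bandits with rewards in $[0,1]$. For $K\ge D\log(1/\Delta)$, the lower bound is $\Omega(D\log(1/\Delta)(\log T+\Lambda)/\Delta)$. At $D=2$ and $\Delta=T^{-1/3}$ it is $\Omega(\log^2T/\Delta)$. So the squared logarithm in the gap-dependent bound of Abbasi-Yadkori, Pál, and Szepesvári (2011) cannot be reduced to a single logarithm, uniformly in $\Delta$, by any algorithm.

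## 4 General Case with Hidden Preference

We now show that Theorem 1 is attained.

### 4.1 Unique Challenges

**Confidence without the horizon.** A confidence radius of order $\sqrt{\log T}$ leads to a $\log T$ term for every user. We need radii independent of $T$ and $N$. They will fail repeatedly, so later failures must become cheaper.

**Unknown features.** The information an arm gives about a preference depends on its unknown mean. Substituting an optimistic estimate couples the two errors and produces the mixed term in the bound for PRUCB-HP. Theorem 1 has no such term.

### 4.2 Our Algorithm

The algorithm takes $\sigma$ and $T$ as inputs and does not need $\Delta$. For *layers* $s\ge0$ and *epochs* $k\ge0$, set

$$B=\lceil40D\min\{1/\sigma,T\}\rceil,\qquad \beta^2=2\log\big(B^{15}\min\{2K,5^D\}\big),\qquad \ell=\log(2DKNT),$$

$$\epsilon_s=2^{-s},\qquad m_s=\lceil4^s\ell\rceil,\qquad \rho_k=B^{-k},\qquad \lambda_k=\beta^2/\rho_k^2 .$$

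**Key design I: Anchors from free experiments.** Epoch $k$ consists of the rounds in $(t_k,t_{k+1}]$, where $t_0=0$ and $t_k=B^{2k+10}$ for $k\ge1$. Each user has an *anchor* $\tilde c_k$. We set $\tilde c_0=0$. For $k\ge1$, $\tilde c_k$ minimizes $\sum(g-c^\top r)^2$ over $c\in\mathcal C$, where the sum covers all of that user's first $t_k$ visits.

Each triple of user, epoch and layer has its own data set of pairs $(r,g)$, initially empty. It defines

$$V=\lambda_kI+\sum rr^\top,\qquad \hat c=\tilde c_k+V^{-1}\sum r\,(g-\tilde c_k^\top r).\tag{2}$$

**Key design II: The least informative plausible feature.** For each arm $i$ and layer $s$, all users share a *record* that holds up to $m_s$ reward vectors and is never reset. Once it is full, let $\hat\mu_{i,s}$ be its mean and define

$$y_i=\arg\min\big\{\|y\|_{V^{-1}}:\ \|y-\hat\mu_{i,s}\|_\infty\le2\epsilon_s\big\}.\tag{3}$$

If even $y_i$ is informative, then so is the arm. Replacing $\mu_i$ by $y_i$ changes a utility by only $O(\epsilon_s)$, because $\|\bar c^n\|_1\le1$.

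**Algorithm 1 (Anchored elimination).** At each visit, let $\mathcal S_0$ be the menu. For $s=0,1,\dots$, use the data set of the current user, epoch and layer, and break ties by lowest index.

- **(a) Reward pull.** If some $i\in\mathcal S_s$ has a layer-$s$ record that is not full, pull it, add $r$ to that record, and end the visit.
- **(b) Preference pull.** Otherwise, if some $i\in\mathcal S_s$ has $\beta\|y_i\|_{V^{-1}}>\epsilon_s$, pull it, add $(r,g)$ to the data set, and end the visit.
- **(c) Elimination.** Otherwise, give each $i\in\mathcal S_s$ the score $\hat c^\top y_i$. Let $\mathcal S_{s+1}$ contain the arms within $10\epsilon_s$ of the highest score.

A visit ends at the latest at the first layer with $m_s\ge NT$. All the optimization problems are convex quadratic programs.

### 4.3 Theoretical Results

Fix a user, drop the index $n$, and put $Z_k=\|\tilde c_k-\bar c\|_2$. Note that $Z_0\le\rho_0$.

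**Lemma 1.** *For each epoch $k\ge1$ that occurs, $\mathbb E(40\sqrt D\,Z_k)^4\le B^8/t_k^2$.*

Let $\mathcal E$ be the event that every record that becomes full satisfies $\|\hat\mu_{i,s}-\mu_i\|_\infty\le\epsilon_s$.

In epoch $k$, call layer $s$ *settled* if $\epsilon_s\ge\sqrt D\rho_k$, *deep* if $\epsilon_s<B^{-k-6}$, and *active* otherwise. An epoch has at most $1+7\log_2B\le B$ active layers. Each layer is active in at most seven epochs.

An elimination is *accurate* if each score is within $5\epsilon_s$ of $\bar c^\top\mu_i$. A visit is *faulty* if it performs an inaccurate elimination at a layer that is not deep.

**Lemma 2.** *No preference pull occurs at a settled layer. Moreover, for each visit in epoch $k$:*

1. *If it reaches layer $s$ and all its earlier eliminations were accurate, every arm in $\mathcal S_s$ has gap at most $40\epsilon_s$.*
2. *If $\mathcal E$ holds and it is faulty, the pulled arm has gap at most $40\sqrt D\max\{\rho_k,Z_k\}$.*
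3. *The probability that $\mathcal E$ holds, $Z_k\le\rho_k$, and it is faulty is at most $B^{-14}$.*

**Lemma 3.** *The number $M_{k,s}$ of the user's preference pulls at an active layer $s$ of epoch $k$ satisfies*

$$\mathbb E[M_{k,s}\mathbf 1_{\mathcal E}]\le\frac{\beta^2}{\epsilon_s^2}\min\Big\{3K,\ 6D\log\frac{3D\rho_k^2}{\epsilon_s^2}\Big\}.$$

**Theorem 2.** *Under Assumptions 1–3, Algorithm 1 has*

$$R(T)=O\Big(\frac{K\log(DKNT)}\Delta+\frac N\Delta\min\{K,D(L+\log D)\}\,(H+\log D+\Lambda)\Big).$$

*Under (1), this matches Theorem 1 up to an absolute constant.*

Appendix C contains the proofs. The central point is that each accuracy level needs deliberate exploration in only seven epochs. After that, the anchor supplies it for free.

**Remark 2.** Without Assumption 3, the proof gives the same bound plus $NT\Delta$, for every $\Delta\in(0,1]$. So the algorithm also has a gap-free $\sqrt T$ guarantee, up to logarithms. If records are refreshed only at the end of each round, as the arm statistics of PRUCB-HP are, each record receives at most $N$ surplus pulls. This adds $O(NK\sum_s\epsilon_s)=O(NK)$.

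The factor $L$ is caused by the changing menus.

**Proposition 1.** *If each user's menu is constant in time, some algorithm has*

$$R(T)=O\Big(\frac{KD\log(DKNT)}\Delta+\frac N\Delta\min\{K,D\}\big(H+\log(DK)\big)\Big).$$

Under (1) with $\log K=O(H)$, the per-user term matches the last claim of Theorem 1. We do not claim that the extra $D$ in the shared term is needed.

## 5 A Special Case with Provided Preference

For provided preferences, Theorem 2 of Cao, Shi, and Shroff (2025) gives $O(NK(\log T+D^3)/\Delta)$ over our class. Their rule PRUCB-UP is in fact optimal once its confidence level is adjusted and its arm statistics are refreshed after every visit.

**Theorem 3.** *Under (1), the minimax regret with provided preferences is $\Theta\big((K\log(NT)+N)/\Delta\big)$.*

The proof is in Appendix D.

**Remark 3.** Hiding the preferences leaves the shared cost unchanged. It multiplies the cost per user by $\Theta(\min\{K,DL\}(H+\Lambda))$.

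## 6 Conclusion

Reward noise makes the price of a hidden preference bounded in time. Deliberate exploration remains necessary, and changing menus can force the learner to repeat it at every scale above the noise level. We have not determined the exact logarithms outside (1), the rate when menus react to the learner, or whether the same rate is attainable without knowing $\sigma$.

## References

Abbasi-Yadkori, Y.; Pál, D.; and Szepesvári, C. 2011. Improved algorithms for linear stochastic bandits. *NeurIPS*.

Auer, P. 2002. Using confidence bounds for exploitation-exploration trade-offs. *JMLR* 3.

Cao, L.; Shi, M.; and Shroff, N. B. 2025. Provably efficient multi-objective bandit algorithms under preference-centric customization. arXiv:2502.13457.

Cao, L.; Shi, M.; and Shroff, N. B. 2026. Provably efficient personalized multi-objective bandits with proactive conversational queries. arXiv:2606.08410.

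Chu, W.; Li, L.; Reyzin, L.; and Schapire, R. 2011. Contextual bandits with linear payoff functions. *AISTATS*.

Degenne, R.; Garcelon, E.; and Perchet, V. 2018. Bandits with side observations: Bounded vs. logarithmic regret. arXiv:1807.03558.

Hao, B.; Lattimore, T.; and Szepesvári, C. 2020. Adaptive exploration in linear contextual bandit. *AISTATS*.

Kannan, S.; Morgenstern, J.; Roth, A.; Waggoner, B.; and Wu, Z. S. 2018. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*.

Lattimore, T.; Szepesvári, C.; and Weisz, G. 2020. Learning with good feature representations in bandits and in RL with a generative model. *ICML*.

Li, Y.; Wang, Y.; and Zhou, Y. 2019. Nearly minimax-optimal regret for linearly parameterized bandits. arXiv:1904.00242.

*Linear contextual bandits with quasi-optimism.* 2026. arXiv:2612.09742.

## Appendix A: Related Work

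**Preference-aware bandits.** The model and the distinction between reward and preference exploration are due to Cao, Shi, and Shroff (2025). Their 2026 paper adds conversational queries and obtains $O(N\sqrt{T\log T})$ regret for fixed $K$ and $D$. The regret lower bounds in these papers concern preference-free or query-only algorithms.

**Free exploration.** The closest precedent is Degenne, Garcelon, and Perchet (2018). In an unstructured bandit with free observations at rate $\varepsilon$, they obtain a cost of $\log(1/\varepsilon)/\Delta$ per arm, up to iterated logarithms. Our factor $H$ is the analogue, with $\sigma^2$ in the role of $\varepsilon$. The factor $L$ has no counterpart there. Kannan et al. (2018) exploit perturbations of features seen before the pull. Hao, Lattimore, and Szepesvári (2020) obtain sub-logarithmic regret when the optimal features span the space.

**Linear contextual bandits.** Independent data sets for successive layers come from Auer (2002) and Chu et al. (2011). Geometrically growing features come from the gap-free lower bound of Li, Wang, and Zhou (2019). Our construction keeps a uniform gap at all scales and forces the full confidence cost $H$ at each one. A Gilbert–Varshamov packing is used for a gap-dependent lower bound on a fixed action set in arXiv:2612.09742. Lemma 3 adapts the elliptical potential argument (Abbasi-Yadkori, Pál, and Szepesvári 2011). Proposition 1 uses the design argument of Lattimore, Szepesvári, and Weisz (2020).

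## Appendix B: Proof of Theorem 1

Standard inequalities are stated in Appendix E.

### B.1 A Family of Users and Arms

Number the objectives $0,\dots,D-1$ and let $b=1/(2D)$. A user with parameter $\theta\in\mathbb R^{D-1}$ has the following independent weights.

- The weight $c(0)$ has density $4\sin^2(2\pi x)$ on $[0,1/2]$, and hence mean $1/4$.
- For $d\ge1$, $c(d)=bX_d$ with $X_d\sim\mathrm{Bernoulli}(1/2+\theta(d)/b)$.

Assumption 2 holds. For $x\in[0,1/8]^{D-1}$ and $q\in[0,1/32]$, define the arm $(x,q)$ by

$$\mu(0)=\tfrac34-2b\|x\|_1-4q,\qquad \mu(d)=\sigma+x(d)\quad(d\ge1).$$

Its reward is $\mu$ plus $\sigma$ times a vector of independent uniform signs. Since $\sigma\le1/4$, Assumption 1 holds and $r(0)\ge1/4$. Call $(0,0)$ the *safe arm*. The utility of $(x,q)$ minus that of the safe arm is its *advantage*, which equals $\theta^\top x-q$.

**Lemma 4.** *Let $\|\theta\|_\infty\le b/6$. Let $U$ have independent mean-zero coordinates, with $\|U\|_1\le b/12$. Fix a single-user policy and a menu sequence. Let $P_\theta$ be the law of the first $t$ rounds, and let $x_1,\dots,x_t$ belong to the pulled arms. With $C_1=10^4$,*

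$$\mathbb E_U\mathrm{KL}(P_\theta\|P_{\theta+U})\le C_1\sum_{d\ge1}\mathbb E[U(d)^2]\Big(8\sigma^2t+2\,\mathbb E_\theta\sum_{t'\le t}x_{t'}(d)^2\Big).$$

*Proof.* Fix $r$, and let $f_\theta$ be the density of $g$ given $r$. The Bernoulli parameters lie in $[1/3,2/3]$ under $\theta$ and in $[1/4,3/4]$ under $\theta+U$. The probability of each outcome of $X$ changes by a factor between $\prod_d(1-3|U(d)|/b)$ and $\prod_d(1+3|U(d)|/b)$. Hence $\frac34f_\theta\le f_{\theta+U}\le\frac43f_\theta$.

The density is affine in each coordinate of $\theta$, so $\mathbb E_Uf_{\theta+U}=f_\theta$. By $\mathrm{KL}\le\chi^2$ and the Efron–Stein inequality,

$$\mathbb E_U\mathrm{KL}(f_\theta\|f_{\theta+U})\le\frac43\int\frac{\mathrm{Var}_Uf_{\theta+U}}{f_\theta}\le\frac{16}9\sum_d\mathbb E[U(d)^2]\;\mathbb E_U\!\int\frac{(\partial_df_{\theta+U})^2}{f_{\theta+U}}.$$

Let $h_0,h_1$ be the densities under $\theta+U$ conditional on $X_d=0,1$. Then $\partial_df_{\theta+U}=(h_1-h_0)/b$ and $f_{\theta+U}\ge(h_0+h_1)/4$. The last integral is therefore at most $8b^{-2}\|\sqrt{h_1}-\sqrt{h_0}\|_2^2$.

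Let $\phi$ be the density of $c(0)r(0)$. Adding independent noise cannot increase Hellinger distance, so

$$\|\sqrt{h_1}-\sqrt{h_0}\|_2\le\|\sqrt\phi(\cdot-br(d))-\sqrt\phi\|_2\le br(d)\,\|(\sqrt\phi)'\|_2=br(d)\frac{2\pi}{r(0)}\le8\pi br(d).$$

Thus $\mathbb E_U\mathrm{KL}(f_\theta\|f_{\theta+U})\le C_1\sum_d\mathbb E[U(d)^2]r(d)^2$. The law of $r$ given the arm does not depend on $\theta$, and $r(d)^2\le8\sigma^2+2x(d)^2$. The chain rule finishes the proof. ∎

### B.2 Proof of the Theorem

**Step-1 (Reduction and parameters).** Fix a known set of at most $K$ arms. Any remaining arms are never offered. Suppose a prior on preference distributions and menu sequences forces Bayes regret at least $\bar R$ on every single-user policy. Draw the $N$ users independently from this prior. A policy for one user can simulate all the others, so the total Bayes regret is at least $N\bar R$.

Put $Y=\min\{1/\sigma,T^{1/3}\}$ and $J_0=\lfloor L/8\rfloor$. For $1\le J\le J_0$, define the amplitudes $z_j=4^{j-J}/8$, $j\in[J]$. For large $C_0$, condition (1) gives

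$$\tfrac H3\le\log Y\le H,\qquad \sigma\le\tfrac1Y,\qquad T\ge\tfrac Y{\Delta^2},\qquad DJ\le Y^{1/10},\qquad \tfrac1{2z_j}\le4^J\le\min\{Y,\tfrac1\Delta\}^{1/5}.\tag{4}$$

It also gives $Y\ge2^{C_0}$, $J_0\ge L/16$ and $768\Delta^{4/5}\le b/12$. Every $\|\theta\|_\infty$, $\|U\|_1$ and $q$ in the instances below is at most $768\Delta^{4/5}$. So the arms are well defined and Lemma 4 applies.

**Step-2 (The term $\min\{K,DL\}H/\Delta$).** Let

$$D'=\min\{D,K\}-1,\qquad J=\min\{J_0,\lfloor(K-1)/D'\rfloor\},\qquad Q=D'J=\Omega(\min\{K,DL\}).$$

Use the safe arm and the $Q$ upgrades $a_{j,d}=(z_je_d,2\Delta)$, for $j\in[J]$ and $d\in[D']$. Each upgrade is offered with the safe arm during its own *window* of $\tau=\lceil\sqrt Y/\Delta^2\rceil$ rounds. Windows are ordered by increasing $j$. They end by round $Q\tau\le Y/\Delta^2\le T$, and afterwards only the safe arm is offered.

The prior puts mass $1/2$ on $\theta=0$ and mass $1/(2Q)$ on each $\theta_{j,d}=3\Delta e_d/z_j$. Under $\theta=0$, every upgrade has advantage $-2\Delta$. Under $\theta_{j,d}$, the advantage of $a_{k,d}$ becomes $(3\cdot4^{k-j}-2)\Delta$, and the other advantages are unchanged. So Assumption 3 holds.

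Let $R_0$ and $R_{j,d}$ be a policy's regrets on these instances, and let $\bar R$ be its Bayes regret. Let $n_{k,d}$ be the expected number of pulls of $a_{k,d}$ under $\theta=0$, so that $R_0=2\Delta\sum n_{k,d}$. Let $I_{j,d}$ be $\mathrm{KL}(P_0\|P_{\theta_{j,d}})$ at the end of the window of $a_{j,d}$.

Apply Lemma 4 with $U=\pm\theta_{j,d}$. The divergence for one sign is at most twice the average, so

$$I_{j,d}\le\frac{18C_1\Delta^2}{z_j^2}\Big(\frac{8\sigma^2Y}{\Delta^2}+2\sum_{k\le j}z_k^2n_{k,d}\Big)\le1+36C_1\Delta^2\sum_{k\le j}16^{k-j}n_{k,d}.$$

Here we used $\sigma^2Y/z_j^2\le4Y^{-3/5}$, from (4). Summing the geometric series gives

$$\sum_{j,d}I_{j,d}\le Q+20C_1\Delta R_0\le Q+40C_1\Delta\bar R.\tag{5}$$

Apply the Bretagnolle–Huber inequality to the event that $a_{j,d}$ is pulled in at least half of its window. This gives

$$2Q\bar R\ge R_0+R_{j,d}\ge\frac{\tau\Delta}4e^{-I_{j,d}}\ge\frac{\sqrt Y}{4\Delta}e^{-I_{j,d}}.$$

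If $\bar R\le Q\log Y/\Delta$, then $e^{I_{j,d}}\ge\sqrt Y/(8Q^2\log Y)\ge Y^{1/4}$ for all $j,d$. Inequality (5) then gives $40C_1\Delta\bar R\ge Q(\frac14\log Y-1)$. In either case, $\bar R=\Omega(QH/\Delta)$.

For constant menus, take $J=1$ and offer all $D'+1$ arms in every round. Let every window be the first $\tau$ rounds. Assumption 3 still holds, and the same calculation gives $\Omega(D'H/\Delta)$.

**Step-3 (The term $DL\Lambda/\Delta$).** If $\Lambda\le2H$, Step-2 already proves the second term of the theorem. Assume $\Lambda>2H$, and set $J=J_0$ and $m=\lfloor\Lambda/2\rfloor\ge34$.

Choose $\mathcal W\subseteq\{0,1\}^m$ with pairwise Hamming distances at least $m/4$ and $|\mathcal W|\ge e^{m/8}$. A greedy choice works, because a ball of radius $m/4$ has uniform measure at most $e^{-m/8}$.

Take $\lfloor(D-1)/m\rfloor$ disjoint blocks of $m$ objectives from $\{1,\dots,D-1\}$. For each block, draw independent uniform codewords $w_1,\dots,w_J\in\mathcal W$. On that block set

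$$\theta=\frac{24\Delta}m\sum_{j\le J}\frac{w_j}{z_j},$$

and set $\theta=0$ outside the blocks.

Each pair of a level $j$ and a block gets a window of $\tau=\lfloor c_1m^2/\Delta^2\rfloor$ rounds, where $c_1=1/(192\cdot384^2C_1)$. For large $C_0$, $\tau=\Omega(m^2/\Delta^2)$. Windows are ordered by increasing $j$ and end by round $JD\tau\le T$. Afterwards only the safe arm is offered. During a window, the menu consists of the arms $(z_jv,q_v)$ for $v\in\mathcal W$, with $v$ placed on the block and

$$q_v=\frac{24\Delta}m\Big(\frac{\|v\|_1}2+\sum_{k<j}4^{j-k}v^\top w_k\Big).$$

The sum is a nonnegative integer below $m4^J$. So one set of at most $JD4^J2^m+1\le e^H\sqrt K\le K$ arms serves all possible users.

If $v$ is at Hamming distance $h$ from $w_j$, its advantage is

$$\frac{24\Delta}m\Big(\frac{\|w_j\|_1-h}2+\sum_{k>j}4^{j-k}v^\top w_k\Big).$$

For $v\neq w_j$, this is below the advantage of $w_j$ by at least $\frac{24\Delta}m(\frac h2-\frac h3)\ge\Delta$. So Assumption 3 holds.

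Fix a window, and condition on all codewords except its own, $w$. The menus up to the end of the window do not depend on $w$. For $y\in\{-16,\dots,17\}^m$, let $P_y$ be the law of the history up to that time when $y$ replaces $w$ in $\theta$ and the menus stay the same. These auxiliary laws need not satisfy Assumption 3.

Let $u$ be uniform on $\{-16,\dots,16\}^m$, and put $\bar P_w=\mathbb E_uP_{w+u}$. By convexity, Lemma 4 and (4),

$$\mathrm{KL}(P_w\|\bar P_w)\le C_1m\Big(\frac{384\Delta}{mz_j}\Big)^2\Big(8\sigma^2JD\tau+2\tau\sum_{k\le j}z_k^2\Big)\le\frac{3\cdot384^2C_1\tau\Delta^2}m\le\frac m{64}.$$

Let $F_w$ be the event that the arm labelled $w$ is pulled in more than half of the window. If $P_w(F_w)\ge1/2$, data processing gives $\bar P_w(F_w)\ge\frac14e^{-m/32}$. The events $F_w$ are disjoint, so

$$\sum_{w\in\mathcal W}\bar P_w(F_w)\le33^{-m}\sum_y\sum_{w\in\mathcal W}P_y(F_w)\le(34/33)^m\le e^{m/32}.$$

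Hence at most $4e^{m/16}\le|\mathcal W|/2$ codewords have $P_w(F_w)\ge1/2$. The Bayes regret in the window is therefore at least $\tau\Delta/8$. There are $\Omega(LD/m)$ windows, so $\bar R=\Omega(DL\Lambda/\Delta)$.

**Step-4 (The shared term).** This step is the classical argument. All users have the deterministic preference $e_1$, all arms are always available, and all reward coordinates are Bernoulli. In objective 1, arm 1 has mean $1/2$ and the other arms have mean $1/2-\Delta$. All other means are $1/2$.

Let $R$ be the algorithm's worst-case regret. Some arm $i\ne1$ has at most $2R/(K\Delta)$ expected pulls on this instance. Raising its mean in objective 1 to $1/2+\Delta$ gives divergence at most $22\Delta^2$ per pull. The Bretagnolle–Huber inequality yields $2R\ge\frac14NT\Delta\,e^{-44\Delta R/K}$. With $x=\Delta R/K$,

$$e^{52x}\ge8xe^{44x}\ge NT\Delta^2/K\ge(NT)^{1/3}.$$

So $R=\Omega(K\log(NT)/\Delta)$. Apply Step-1 to Steps 2 and 3, and take the largest of the three bounds. ∎

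## Appendix C: Analyses for Section 4

We generate the randomness in advance on independent i.i.d. tapes. Each record has a reward tape. Each triple of user, epoch and layer has one preference tape and one reward tape per arm, which its preference pulls read in order. Preferences at reward pulls are drawn separately for each visit. This does not change the law of the interaction.

At most $NT$ layers can contain a full record. By Hoeffding's inequality,

$$\mathbb P(\mathcal E^c)\le2DKNTe^{-2\ell}\le1/(NT).\tag{6}$$

Write $\xi=g-\bar c^\top r$. Given the past and $r$, it has mean zero and lies in an interval of length one.

### C.1 Proof of Lemma 1

Since epoch $k\ge1$ occurs, we have $T>B$, and so $B\ge40D/\sigma$. Sum over the user's first $t=t_k$ visits, and define

$$G=\sum rr^\top,\qquad \bar G=\sum\mathbb E[rr^\top\mid\text{past and chosen arm}],\qquad \zeta=\sum\xi r.$$

Assumption 1 gives $\bar G\succeq\sigma^2tI$. Put $u=\tilde c_k-\bar c$. Since $\bar c\in\mathcal C$, optimality of $\tilde c_k$ gives $u^\top Gu\le2u^\top\zeta$. Using $\|u\|_2\le2$,

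$$\sigma^2t\|u\|_2^2\le u^\top\bar Gu\le2\|u\|_2\big(\|\zeta\|_2+\|G-\bar G\|_F\big).$$

Each entry of $\zeta$ and of $G-\bar G$ is a martingale with increments bounded by one. Its $L^4$ norm is therefore at most $2\sqrt t$. It follows that $\|Z_k\|_{L^4}\le8D/(\sigma^2\sqrt t)$. Finally, $320D^{3/2}/\sigma^2\le B^2$. ∎

### C.2 Proof of Lemma 2

At a settled layer,

$$\beta\|y_i\|_{V^{-1}}\le\beta\|\hat\mu_{i,s}\|_2/\sqrt{\lambda_k}\le\sqrt D\rho_k\le\epsilon_s,$$

so no preference pull occurs.

**Part 1.** The claim is trivial for $s=0$. An accurate elimination at layer $s-1$ keeps an optimal arm. It keeps only arms with gap at most $20\epsilon_{s-1}=40\epsilon_s$.

**Part 2.** On $\mathcal E$, we have $\|y_i-\mu_i\|_\infty\le3\epsilon_s$. Hence

$$|\hat c^\top y_i-\bar c^\top\mu_i|\le|(\hat c-\bar c)^\top y_i|+3\epsilon_s.\tag{7}$$

At a settled layer, $V=\lambda_kI$, $\hat c=\tilde c_k$ and $\|y_i\|_2\le\sqrt D$. So every elimination with $\epsilon_s\ge\sqrt D\max\{\rho_k,Z_k\}$ is accurate. Apply Part 1 at the first inaccurate layer. The sets $\mathcal S_s$ are nested, so the pulled arm belongs to that layer's set.

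**Part 3.** Fix an active layer $s$. Condition on all randomness except the preference tape of this user, epoch and layer.

Earlier epochs and the current anchors do not depend on this tape. During the epoch, it affects decisions only through step (c) of layer $s$, and hence affects only pulls made at higher layers. Those pulls change only records and data sets of higher layers. No user reads these at layers $0,\dots,s$, and anchors stay fixed until the epoch ends. The menus are fixed as well.

By induction over visits, the conditioning therefore determines whether our visit reaches step (c) of layer $s$. It also determines $\mathcal S_s$, the reward vectors in the data set, $V$, and all $y_i$. The noises $\xi$ in the data set remain independent and centered.

Put $\eta=V^{-1/2}\sum\xi r$. For a unit vector $v$, we have $\sum(v^\top V^{-1/2}r)^2\le1$. Hoeffding's inequality gives $\mathbb P(v^\top\eta>x)\le e^{-2x^2}$.

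We may take a union bound over the at most $2K$ directions $\pm V^{-1/2}y_i$, with $x=\beta$. Alternatively, we may use a $1/2$-net of the sphere of size at most $5^D$, with $x=\beta/2$. Except with probability $\min\{2K,5^D\}e^{-\beta^2/2}=B^{-15}$, we obtain

$$|y_i^\top V^{-1/2}\eta|\le\beta\|y_i\|_{V^{-1}}\quad\text{for all }i\in\mathcal S_s.$$

By (2), $\hat c-\bar c=\lambda_kV^{-1}(\tilde c_k-\bar c)+V^{-1/2}\eta$. If $Z_k\le\rho_k$, then at step (c),

$$|(\hat c-\bar c)^\top y_i|\le\big(\sqrt{\lambda_k}Z_k+\beta\big)\|y_i\|_{V^{-1}}\le2\epsilon_s.$$

By (7), the elimination is accurate on $\mathcal E$. Settled layers are accurate by the proof of Part 2. A union bound over at most $B$ active layers finishes the proof. ∎

### C.3 Proof of Lemma 3

Put $\kappa=\epsilon_s^2/\beta^2\le1$.

**Step-1 (The bound in $D$).** Let $M'$ count the preference pulls made before the first one whose arm has $\|\mu_i\|^2_{V^{-1}}\le\kappa$. If there is no such pull, it counts all of them. On $\mathcal E$, the vector $\mu_i$ is feasible in (3), so $M'=M_{k,s}$. Whether a pull is counted is decided before its reward is drawn.

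For a counted pull, condition on the past and let $X=\mu_i^\top V^{-1}r/\|\mu_i\|_{V^{-1}}$. Then $|X|\le\|r\|_{V^{-1}}$ and $(\mathbb EX)^2>\kappa$. Independence of the reward coordinates gives $\mathrm{Var}X\le1/(4\lambda_k)\le1$. By Cauchy–Schwarz, the expected increase of $\log\det V$ is

$$\mathbb E\log(1+\|r\|_{V^{-1}}^2)\ge\mathbb E\frac{X^2}{1+X^2}\ge\frac{(\mathbb EX)^2}{1+\mathbb EX^2}\ge\frac\kappa3.$$

After the counted pulls, $\mathrm{tr}\,V\le D(\lambda_k+M')$. The determinant–trace and Jensen inequalities give

$$\tfrac\kappa3\,\mathbb EM'\le D\log(1+\mathbb EM'/\lambda_k).$$

Set $x=\kappa\,\mathbb EM'/(3D)$ and $a=3D\rho_k^2/\epsilon_s^2>1$. The last display reads $e^x-1\le ax$. Since $e^x-1\ge xe^{x/2}$, we get $x\le2\log a$.

**Step-2 (The bound in $K$).** Let $\bar r_m$ be the mean of the first $m$ entries on this data set's tape for arm $i$. After $m$ pulls of that arm, $V\succeq m\bar r_m\bar r_m^\top$, so $\|\bar r_m\|_{V^{-1}}^2\le1/m$.

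Suppose that $\mathcal E$ holds, $m\ge1/\kappa$, and $\|\bar r_m-\mu_i\|_\infty\le\epsilon_s$. Then $\bar r_m$ is feasible in (3), so pull number $m+1$ never occurs. The expected number of pulls of arm $i$ on $\mathcal E$ is thus at most

$$\lceil1/\kappa\rceil+\sum_{m\ge1/\kappa}2De^{-2m\epsilon_s^2}\le\frac2\kappa+\frac{4De^{-2\beta^2}}{\epsilon_s^2}\le\frac3\kappa.\qquad∎$$

### C.4 Proof of Theorem 2

Let $\psi(x)=x\mathbf 1\{x\ge\Delta\}$. By Assumption 3, a gap that is at most $x$ is at most $\psi(x)$. By (6), the event $\mathcal E^c$ contributes at most one to the regret. On $\mathcal E$, we divide the visits into four classes.

**Step-1 (Faulty visits).** By Lemma 2, one user's faulty visits in epoch $k$ contribute at most

$$t_{k+1}\Big(B^{-14}\psi(B\rho_k)+\mathbb E\big[\psi(40\sqrt DZ_k)\mathbf 1\{Z_k>\rho_k\}\big]\Big).$$

The expectation vanishes for $k=0$. For $k\ge1$, Lemma 1 bounds it by $B^8t_k^{-2}\max\{\rho_k,\Delta\}^{-3}$. The contribution is therefore at most

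$$B^{k-1}\mathbf 1\{B^{k-1}\le1/\Delta\}+\frac{\rho_k^2}{\max\{\rho_k,\Delta\}^3}.$$

Both terms sum geometrically over $k$, giving $O(1/\Delta)$ per user.

**Step-2 (Other visits that reach a deep layer).** Apply Lemma 2(1) at the first deep layer. The gap is at most $40B^{-k-6}$. Each user therefore pays at most

$$\sum_kB^{2k+12}\psi(40B^{-k-6})=O(1/\Delta).$$

**Step-3 (Remaining reward pulls).** There are at most $Km_s$ reward pulls at layer $s$, over all users and epochs. By Lemma 2(1), their total cost is at most

$$\sum_sKm_s\psi(40\epsilon_s)=O(K\ell/\Delta).$$

**Step-4 (Remaining preference pulls).** These occur at active layers, and they cost nothing unless $40\epsilon_s\ge\Delta$. For such a layer, $\rho_k/\epsilon_s\le\min\{B^6,40/\Delta\}$. The logarithm in Lemma 3 is then $O(L+\log D)$. Each layer is active in at most seven epochs, so one user pays

$$O\Big(\beta^2\min\{K,D(L+\log D)\}\sum_{s:\,40\epsilon_s\ge\Delta}\frac1{\epsilon_s}\Big).$$

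The sum is $O(1/\Delta)$, and $\beta^2=O(H+\log D+\Lambda)$. Adding the four classes proves the bound. Under (1), $\log D\le L\le H$ and $\ell=O(\log(NT))$, so it matches Theorem 1. ∎

### C.5 Proof of Proposition 1

For $K\le D$, use Theorem 2. For $K>D$, modify Algorithm 1 as follows. Enlarge the records to $\lceil D4^s\ell\rceil$ entries, and tighten $\mathcal E$ to accuracy $\epsilon_s/\sqrt D$. Then (6) still holds. Write $x_i=\hat\mu_{i,s}$. At settled layers, skip step (b) and use the score $\tilde c_k^\top x_i$.

At every other layer, take a Kiefer–Wolfowitz design $\pi$ on $\{x_i:i\in\mathcal S_s\}$, with $\Gamma=\sum_a\pi_ax_ax_a^\top$. The first

$$M_s=\lceil4D\epsilon_s^{-2}\log(2KB^{15})\rceil$$

visits of the user in this epoch that reach step (b) pull independent arms $a\sim\pi$. Later visits go on to step (c), where the score of $i$ is the average of $x_i^\top\Gamma^\dagger x_a\,g$ over those pulls. This is well defined: by induction on $s$, all visits of this user and epoch that reach layer $s$ have the same set $\mathcal S_s$.

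Condition on that set and on the record tapes. The summands are i.i.d., bounded by $D$ in absolute value, and have second moment at most $D$. By Bernstein's inequality, all scores are within $\epsilon_s$ of their means except with probability $B^{-15}$. On $\mathcal E$, the mean score of $i$ differs from $\bar c^\top\mu_i$ by at most

$$\frac{\epsilon_s}{\sqrt D}\Big(1+\sum_a\pi_a|x_i^\top\Gamma^\dagger x_a|\Big)\le2\epsilon_s.$$

So Lemma 2 continues to hold, and Lemma 1 is unchanged. Repeat Section C.4 with the enlarged records and with $M_s$ in place of the bound in Lemma 3. ∎

## Appendix D: Analyses for Section 5

We prove Theorem 3.

**Step-1 (Upper bound).** Let $\hat c$ be the average of the user's revealed preferences. Let $\hat\mu_i$ be the average of the $n_i$ rewards seen from arm $i$ over all users. Empty averages are zero. Put $\gamma_i=\sqrt{\ell/\max\{1,n_i\}}$, and pull the available arm $a$ that maximizes $\hat c^\top(\hat\mu_a+\gamma_a\mathbf 1)$.

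Except with probability $1/(NT)$, we have $\|\hat\mu_i-\mu_i\|_\infty\le\gamma_i$ for all arms at all times. With $Z=\|\hat c-\bar c\|_1$, the gap of $a$ is then at most $2\gamma_a+Z$. It is therefore at most $\psi(4\gamma_a)+\psi(2Z)$. The first terms sum to $O(K\ell/\Delta)$.

Let $b_d$ be the essential supremum of $c(d)$. Independence of the coordinates and $\|c\|_1\le1$ force $\sum_db_d\le1$. After $t$ observations,

$$\|Z\|_{L^4}\le\sum_d2b_d/\sqrt t\le2/\sqrt t.$$

Hence $\mathbb E\psi(2Z)\le\min\{4/\sqrt t,\ 256/(t^2\Delta^3)\}$. Together with the first visit, this sums to $O(1/\Delta)$ per user.

**Step-2 (Lower bound).** Step-4 of Section B.2 uses known preferences, so the shared term still applies.

For the other term, take two arms with Bernoulli coordinates whose means on two objectives are $(3/4,1/4)$ and $(1/4,3/4)$. All other means are $1/2$. Give these two objectives the weights $\frac12\mathrm{Bernoulli}(1/2\pm4\Delta)$ and $1/4$, and give the other objectives weight zero. The sign is chosen uniformly for each user. It determines the better arm, and the gap is $\Delta$.

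Each round contributes divergence $O(\Delta^2)$ between the two signs. By the Bretagnolle–Huber inequality, the error probability is $\Omega(1)$ in each of the first $\lfloor\Delta^{-2}\rfloor$ rounds. Step-1 of Section B.2 then gives $\Omega(N/\Delta)$. ∎

## Appendix E: Supplemental Lemmas

We use the following standard results.

- **Hoeffding.** A sum of independent centered variables with ranges of lengths $a_j$ exceeds $x>0$ with probability at most $\exp(-2x^2/\sum a_j^2)$.
- **Azuma.** A martingale started at zero with $t$ increments bounded by one satisfies $\mathbb P(|S|>x)\le2e^{-x^2/(2t)}$. Integration gives $\mathbb ES^4\le16t^2$.
- **Bernstein.** The mean of $n$ i.i.d. centered variables, bounded by $a$ and with variance at most $v$, exceeds $x$ in absolute value with probability at most $2\exp(-nx^2/(2v+2ax/3))$.
- **Efron–Stein.** For a function $F$ of independent variables, $\mathrm{Var}F\le\sum_d\mathbb E\,\mathrm{Var}_dF$, where $\mathrm{Var}_d$ is the variance in variable $d$ alone.
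- **Bretagnolle–Huber and data processing.** For any event $F$, we have $P(F)+P'(F^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ and $\mathrm{KL}(P\|P')\ge P(F)\log(1/P'(F))-\log2$.
- **Kiefer–Wolfowitz.** For finitely many $x_i\in\mathbb R^D$, there is a distribution $\pi$ such that the range of $\Gamma=\sum\pi_ix_ix_i^\top$ contains every $x_i$, and $x_i^\top\Gamma^\dagger x_i\le D$ for all $i$.
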